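\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cb}{\bar{\mathcal{C}}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\dir}{\operatorname{dir}}
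\newcommand{\spn}{\operatorname{span}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\demo}{\hfill$\bullet$}
\allowdisplaybreaks

\begin{document}

\title{Safe Exponential Stabilization of Linear Systems with Affine Constraints: Necessary and Sufficient Conditions and Decay Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controller that enforces high-order control barrier function (HOCBF) constraints need not be stabilizing, and sometimes no such controller is. For linear systems with affine HOCBF constraints, Mestres, Mousavi, Ong, and Ames determined when a linear controller can satisfy the constraints on the whole state space and make the origin exponentially stable. Here we allow arbitrary controllers, and we allow the constraints to be imposed only on the safe set, possibly together with input bounds. For any polyhedral state and input constraints that hold at the origin, we show that exponential stabilization from the entire operating region is possible if and only if three algebraic conditions hold: the region is control invariant, every face that cannot be left contains the origin, and a Hautus-type test holds on every such face of the recession cone. In that case a continuous piecewise affine controller suffices, and we determine the supremum of the achievable decay rates. The constraints may be linearly dependent, and the region may be unbounded and have the origin on its boundary. Examples show that the test on lower-dimensional faces is needed, and that nonlinear controllers can succeed where all linear ones fail.
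\end{abstract}

\section{Introduction}

Control barrier functions (CBFs)~\cite{ames} and their high-order versions (HOCBFs)~\cite{xiao} turn a safety requirement into inequalities on the input. Enforcing these inequalities can cause instability, even for linear plants~\cite{choi,dyn}. Several recent works therefore analyze the closed loop produced by a safety filter, for a single constraint~\cite{dyn,lawan}, for several constraints~\cite{multi,menner}, and in the plane~\cite{kiss}. Feasibility of the inequalities is studied in~\cite{feas}. A more basic question is whether \emph{some} controller is both safe and stabilizing.

For linear systems and affine constraints, Mestres, Mousavi, Ong, and Ames~\cite[Thm.~5]{source} answer this question under two restrictions: the controller is linear, and it satisfies the HOCBF constraints at every state, safe or not. Together, these restrictions force the slack of each constraint to be constant. Their result thus does not apply when the constraints conflict outside the safe set, or when the slack has to be used to stabilize the internal dynamics. They observe that nonlinear controllers may do better, and point to~\cite{thuan} for open-loop stabilizability with sign-constrained slacks.

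The constrained control literature covers other parts of the problem. The special role of real eigenvalues under one-sided inputs goes back to Brammer~\cite{brammer}. Smirnov~\cite[Thm.~8.10 and Ch.~9]{smirnov} gives a spectral stabilizability test, as well as Lipschitz feedback laws, for conic constraints that are feasible at every state. Eising and Camlibel~\cite{eising} weaken this feasibility requirement in discrete time, under a domain condition: the feasible states, enlarged by a certain subspace, must form a subspace. The monograph~\cite{saberi} studies asymptotic stabilization through right invertibility and the invariant zeros of the constraints. Set-theoretic methods~\cite{gutman,blanchini} produce a controller once a contractive polytope is available. To our knowledge, no exact spectral test has been given for a general unbounded polyhedral safe set. The difficulty is that control authority can be lost on a face of the set, or on a face of its recession cone, and such a loss may be invisible to a test on the whole set.

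This paper makes three contributions. First, for arbitrary polyhedral state and input constraints that hold at the origin, we give necessary and sufficient conditions for exponential stabilizability from the entire operating region (Theorem~\ref{thm:main}). The main step is a Perron--Frobenius type result, which shows that a Hautus test on the faces that cannot be left detects every obstruction on a control invariant polyhedral cone. Second, we show that continuous piecewise affine controllers solve the problem whenever open-loop controls do, and that both have the same supremal decay rate, which we identify. Third, we specialize to the global HOCBF constraints of~\cite{source}. There, passing from linear to arbitrary controllers amounts to restricting the multipliers in the conditions of~\cite{source}, and it brings no gain for box constraints.\footnote{Notation: $[p]=\{1,\dots,p\}$, $e_j$ is the $j$-th unit vector, $\one$ is the vector of ones, and vector inequalities are componentwise. The largest real part of an eigenvalue of $M$ is $\mu(M)$. A matrix is Metzler if its off-diagonal entries are nonnegative. Faces of a polyhedron $\Pc$ are nonempty and include $\Pc$ itself. We write $\ri\Pc$ for the relative interior, $\dir\Pc=\spn(\Pc-\Pc)$, $\Pc^\infty$ for the recession cone, and $\Tc_\Pc(x)=\{v: x+\tau v\in\Pc\text{ for some }\tau>0\}$ for the tangent cone at $x\in\Pc$. If $0\in\Pc$, then $\Pc^0=\Tc_\Pc(0)$. Piecewise affine maps have finitely many polyhedral pieces.}

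\section{Background}

\subsection{HOCBF constraints for linear systems}

Consider the system
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
with safety constraints $h_i(x)=c_i^\top x+d_i\ge0$, $i\in[p]$. We assume that $h_i$ has a relative degree $r_i$, the least positive integer with $c_i^\top A^{r_i-1}B\neq0$. Given slopes $\alpha_{i,j}>0$, put $\Phi_{i,j}=\prod_{l=1}^j(A+\alpha_{i,l}I)$ and
\[
h_{i,j}(x)=c_i^\top\Phi_{i,j}x+d_i\textstyle\prod_{l=1}^j\alpha_{i,l},\qquad 0\le j<r_i .
\]
Then $h_{i,0}=h_i$ and $h_{i,j}=\dot h_{i,j-1}+\alpha_{i,j}h_{i,j-1}$. The HOCBF safe set $\Cb$ is the polyhedron on which all $h_{i,j}$ are nonnegative. The HOCBF constraints $\dot h_{i,r_i-1}+\alpha_{i,r_i}h_{i,r_i-1}\ge0$ can be stacked as
\begin{equation}\label{eq:hocbf}
Cx+Du+\bar d\ge0,
\end{equation}
where the $i$-th rows of $C$, $D$, $\bar d$ are $c_i^\top\Phi_{i,r_i}$, $c_i^\top A^{r_i-1}B$, and $d_i\prod_{l=1}^{r_i}\alpha_{i,l}$. At $x\in\Cb$, every input satisfying~\eqref{eq:hocbf} gives a velocity in $\Tc_{\Cb}(x)$. A locally Lipschitz controller satisfying~\eqref{eq:hocbf} on $\Cb$ therefore makes $\Cb$ forward invariant~\cite{xiao}.

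In this notation, the result that we extend reads as follows. The columns of $L_\perp$ are a basis of $\ker D$.

\begin{theorem}[Linear controllers {\cite[Thm.~5]{source}}]\label{thm:linear}
A linear controller that satisfies~\eqref{eq:hocbf} on $\R^n$ and makes the origin globally exponentially stable (GES) exists if and only if all $d_i\ge0$, the equation $DK_0=C$ has a solution $K_0$, and $(A-BK_0,BL_\perp)$ is stabilizable.
\end{theorem}

\subsection{Safe stabilization on a polyhedron}

We treat several versions of the problem at once. Let $\Pc\subseteq\R^n$ be a polyhedron, the \emph{operating region}, and let $\Zc\subseteq\Pc\times\R^m$ be a polyhedron of admissible state-input pairs with $(0,0)\in\Zc$. For a polyhedral input set $\Uc\ni0$, the main instances are:
\begin{itemize}
\item[(G)] $\Pc=\R^n$, and $\Zc$ is defined by~\eqref{eq:hocbf};
\item[(S)] $\Pc=\Cb$, and $\Zc$ is the part of $\Cb\times\Uc$ where~\eqref{eq:hocbf} holds;
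\item[(I)] $\Pc=\Cb$ and $\Zc=\Cb\times\Uc$.
\end{itemize}
Instance (G) is the global setting of Theorem~\ref{thm:linear}, (S) imposes the HOCBF constraints only on the safe set, and (I) asks only for invariance.

\begin{problem}\label{prob}
Determine when there exist a locally Lipschitz $k:\R^n\to\R^m$ and $\kappa,\gamma>0$ such that $(x,k(x))\in\Zc$ for all $x\in\Pc$, and every solution of~\eqref{eq:sys} with $u=k(x)$ and $x(0)\in\Pc$ stays in $\Pc$ and satisfies
\begin{equation}\label{eq:decay}
\norm{x(t)}\le\kappa e^{-\gamma t}\norm{x(0)},\qquad t\ge0 .
\end{equation}
Determine also the supremum of the achievable rates $\gamma$.
\end{problem}

In the three instances, $(0,0)\in\Zc$ means that all $d_i\ge0$, which is necessary in any case. In (G), stability gives $Bk(0)=0$, hence $Dk(0)=0$ and $\bar d\ge0$. In (S) and (I), the closed set $\Cb$, if nonempty, must contain the limit of its trajectories.

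\subsection{Polyhedra and Metzler matrices}

We use the following standard facts~\cite{rock,berman}.
\begin{itemize}
\item[(F1)] A nonempty polyhedron is the sum of a polytope and its recession cone. Its image under a linear map is a polyhedron, whose recession cone and relative interior are the images of the original ones. Its tangent cones are polyhedral. Two disjoint nonempty polyhedra can be strongly separated.
\item[(F2)] Every sufficiently small element of $\{Xz:z\ge0\}$ equals $Xz$ for some $z\ge0$ with $\one^\top z<1$. (By Carath\'eodory's theorem, linearly independent columns suffice.)
\item[(F3)] A Metzler matrix $M$ has $\mu(M)<\sigma$ if and only if $\omega^\top M<\sigma\omega^\top$ for some $\omega>0$. If $\tau>0$ and $I+\tau M\ge0$, the spectral radius of $I+\tau M$ is $1+\tau\mu(M)$.
\end{itemize}

\section{Obstructions to Safe Stabilization}

This section introduces our conditions and proves that they are necessary. It is convenient to replace inputs by velocities, so we define the polyhedron
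\begin{equation}\label{eq:graph}
\Gc=\{(x,Ax+Bu):(x,u)\in\Zc\}.
\end{equation}
More generally, a \emph{pair} $(\Pc,\Gc)$ consists of polyhedra $\Pc\subseteq\R^n$ and $\Gc\subseteq\Pc\times\R^n$ with $0\in\Gc$. It is \emph{conic} if both are cones. A \emph{trajectory} is a locally absolutely continuous function on $[0,\infty)$ with $(x,\dot x)\in\Gc$ almost everywhere. Since $\Pc$ is closed, trajectories lie in $\Pc$.

\subsection{Trapping faces}

\begin{definition}[Viability and trapping faces]
A pair $(\Pc,\Gc)$ is \emph{viable} if for each $x\in\Pc$ there is $v\in\Tc_\Pc(x)$ with $(x,v)\in\Gc$. A face $\Fc$ of $\Pc$ is \emph{trapping} if
\[
x\in\Fc,\ (x,v)\in\Gc,\ v\in\Tc_\Pc(x)\ \Longrightarrow\ v\in\dir\Fc .
\]
\end{definition}

Viability is the usual tangency condition for control invariance. In (G) and (S), it says that an admissible input exists at each point of $\Pc$. The face $\Pc$ is always trapping. The next result bounds how fast a trajectory can move away from a trapping face.

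\begin{lemma}\label{lem:trap}
Let $\Fc$ be a trapping face of a viable pair $(\Pc,\Gc)$. There exist $\beta\ge0$ and an affine function $\phi(x)=w^\top x+w_0$, nonnegative on $\Pc$, such that $\Fc=\{x\in\Pc:\phi(x)=0\}$ and $w^\top v\le\beta\phi(x)$ for all $(x,v)\in\Gc$.
\end{lemma}
\begin{proof}
If $\Fc=\Pc$, take $\phi=0$. Otherwise, let $Gx+g\ge0$ collect the defining inequalities of $\Pc$ that are active on all of $\Fc$. Then $\Fc=\{x\in\Pc:Gx+g=0\}$, $\dir\Fc=\ker G$, and $\Tc_\Pc(x)=\{v:Gv\ge0\}$ for $x\in\ri\Fc$. Fix $\bar x\in\ri\Fc$. Since the pair is viable and $\Fc$ is trapping, there is $(\bar x,\bar v)\in\Gc$ with $G\bar v=0$. So the polyhedron $\mathcal Y=\{Gv:(x,v)\in\Gc,\ x\in\Fc\}$ contains $0$.

Suppose that $(x,v)\in\Gc$, $x\in\Fc$, and $Gv\ge0$. The midpoint of $(x,v)$ and $(\bar x,\bar v)$ consists of a point of $\ri\Fc$ and a tangent velocity, so $Gv=0$. Hence the polyhedral cone $\mathcal Y^0$ is disjoint from $\{y\ge0:\one^\top y=1\}$. Separation gives $\nu>0$ with $\nu^\top y\le0$ on $\mathcal Y$. Put $\phi(x)=\nu^\top(Gx+g)$. The linear program $\max\{w^\top v:(x,v)\in\Gc,\ \phi(x)\le0\}$ has value $0$, and we take for $\beta$ an optimal multiplier of its last constraint.
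\end{proof}

\subsection{Blocked modes}

Near the origin and far from it, a pair is described by two conic pairs: the \emph{tangent pair} $(\Pc^0,\Gc^0)$ and the \emph{recession pair} $(\Pc^\infty,\Gc^\infty)$. By (F1), the recession pair of~\eqref{eq:graph} is obtained by deleting the constant terms from the inequalities that define $\Pc$ and $\Zc$.

\begin{lemma}\label{lem:viable}
If $(\Pc,\Gc)$ is viable, then so are its tangent pair and its recession pair.
\end{lemma}
\begin{proof}
Given $x\in\Pc^0$, choose $\epsilon>0$ with $\epsilon x\in\Pc$, and $v\in\Tc_\Pc(\epsilon x)$ with $(\epsilon x,v)\in\Gc$. Then $(x,v/\epsilon)\in\Gc^0$ and $v/\epsilon\in\Tc_{\Pc^0}(x)$.

Now let $x\in\Pc^\infty$. Since $\Gc$ projects onto $\Pc$, the polyhedron $\mathcal V=\{v:(x,v)\in\Gc^\infty\}$ is nonempty by (F1). Suppose it is disjoint from $\Tc_{\Pc^\infty}(x)=\Pc^\infty+\R x$. Then some linear functional $w^\top$ is negative on $\mathcal V$, nonnegative on $\Pc^\infty$, and zero at $x$. It attains its minimum over $\Pc$ at some point $a$, and hence on the whole ray $\{a+tx:t\ge0\}$. Every tangent vector $v$ of $\Pc$ along this ray has $w^\top v\ge0$. By viability, the ray lies in the projection of $\{(x',v)\in\Gc:w^\top v\ge0\}$. By (F1), the recession cone of this polyhedron contains a point $(x,v)$. Then $v\in\mathcal V$ and $w^\top v\ge0$, a contradiction.
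\end{proof}

\begin{definition}[Blocked modes]\label{def:blocked}
Let $(\Kc,\Hc)$ be a conic pair. For a face $\Fc$ of $\Kc$, put $\Hc_\Fc=\Hc\cap(\Fc\times\spn\Fc)$ and
\[
\Rc_\Fc(\lambda)=\begin{cases}
\{\lambda x-v:(x,v)\in\Hc_\Fc\},&\lambda\in\R,\\
\{\lambda x-v:(x,v)\in\spn_{\mathbb C}\Hc_\Fc\},&\lambda\notin\R .
\end{cases}
\]
A number $\lambda\in\mathbb C$ is a \emph{blocked mode} if $\Fc\not\subseteq\Rc_\Fc(\lambda)$ for some trapping face $\Fc$. For a pair $(\Pc,\Gc)$, we denote by $\Lambda^0$ and $\Lambda^\infty$ the sets of blocked modes of its tangent pair and of its recession pair.
\end{definition}

Without constraints, $\Rc_{\R^n}(\lambda)$ is the range of $[\lambda I-A,\ B]$, and the blocked modes are the uncontrollable modes of the Hautus test~\cite{hautus}.

\begin{proposition}[Necessary conditions]\label{prop:nec}
Let $(\Pc,\Gc)$ be a pair and $\kappa,\gamma>0$. Suppose that from each point of $\Pc$ there is a trajectory satisfying~\eqref{eq:decay}. Then the pair is viable, every trapping face of $\Pc$ contains $0$, and $\re\lambda\le-\gamma$ for all $\lambda\in\Lambda^0\cup\Lambda^\infty$.
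\end{proposition}
\begin{proof}
Take a trajectory from $x_0\in\Pc$. The average of $(x,\dot x)$ over $[0,t]$ lies in $\Gc$. Its second component $(x(t)-x_0)/t$ lies in $\Tc_\Pc(x_0)$, and its first component tends to $x_0$ as $t\downarrow0$. The projection of $\Gc\cap(\R^n\times\Tc_\Pc(x_0))$ is closed by (F1), so it contains $x_0$. This proves viability. By Lemma~\ref{lem:trap} and Gr\"onwall's inequality, trajectories cannot leave a trapping face. Such a face therefore contains their limit $0$.

Next, let $\re\lambda>-\gamma$, let $\Fc$ be a trapping face of $(\Kc,\Hc)=(\Pc^\infty,\Gc^\infty)$, and let $\xi\in\Fc$. We must show that $\xi\in\Rc_\Fc(\lambda)$. Lemmas~\ref{lem:trap} and~\ref{lem:viable} provide $w$ and $\beta$ for $\Fc$, and $w_0=0$ because $0\in\Fc$. For $j\in\mathbb N$, let $x_j$ be $1/j$ times a trajectory from $j\xi\in\Pc$ that satisfies~\eqref{eq:decay}. Then $x_j(0)=\xi$ and $\norm{x_j(t)}\le\kappa e^{-\gamma t}\norm\xi$. By (F1), $(x_j,\dot x_j)$ is within $O(1/j)$ of $\Hc$, uniformly in time. Hence
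\[
w^\top\dot x_j\le\beta w^\top x_j+O(1/j),\qquad w^\top x_j(0)=0 .
\]
Fix $T>0$. On $[0,T]$, the functions $x_j$ are uniformly bounded, are within $O(1/j)$ of $\Kc$, and satisfy $w^\top x_j\le O(1/j)$. By compactness, their distance to $\Fc$ tends to zero uniformly. Along a subsequence, $x_j(T)\to\xi_T\in\Fc$, and $x_j$ converges weakly in $L^2(0,T)$ to a function $x_*$ with values in $\Fc$.

For $\psi\in C^1([0,T];\mathbb C)$, integration by parts shows that $\int_0^T\psi\,(x_j,\dot x_j)\,dt$ converges to
\[
\Big(\int_0^T\!\psi x_*\,dt,\ \ \psi(T)\xi_T-\psi(0)\xi-\int_0^T\!\dot\psi x_*\,dt\Big).
\]
If $\psi\ge0$, this limit lies in $\Hc$ and in $\Fc\times\spn\Fc$, hence in $\Hc_\Fc$. A general $\psi$ is a complex combination of nonnegative ones, so the limit lies in $\spn_{\mathbb C}\Hc_\Fc$. Taking $\psi(t)=e^{-\lambda t}$ yields
\[
\xi-e^{-\lambda T}\xi_T\in\Rc_\Fc(\lambda).
\]
The set $\Rc_\Fc(\lambda)$ is closed and $\norm{\xi_T}\le\kappa e^{-\gamma T}\norm\xi$. Letting $T\to\infty$ gives $\xi\in\Rc_\Fc(\lambda)$, and so $\lambda\notin\Lambda^\infty$.

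Finally, by scaling trajectories, the tangent pair satisfies the hypothesis of the proposition. It is its own recession pair, so $\lambda\notin\Lambda^0$ as well.
\end{proof}

\section{Safe Stabilizing Controllers}

We now show that there are no further obstructions. The plan is to represent the constrained system as the image of a stable positive linear system of higher dimension.

\subsection{Positive lifts}

The following notion adapts to unbounded polyhedra the vertex description of invariant polytopes in~\cite{gutman,blanchini}.

\begin{definition}[Lift]
A \emph{lift} of a pair $(\Pc,\Gc)$ consists of $X\in\R^{n\times N}$, a Metzler matrix $M\in\R^{N\times N}$, and $s\in\{0,1\}^N$ such that, with $\Delta=\{z\ge0:s^\top z\le1\}$,
\[
s^\top M\le0,\quad X\Delta=\Pc,\quad (Xz,XMz)\in\Gc\ \ \forall z\in\Delta .
\]
If $s=0$, we call $(X,M)$ a \emph{conic lift}.
\end{definition}

Since $0\in\Gc$, the last requirement can be checked column by column. It is equivalent to
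\begin{equation}\label{eq:columns}
(Xe_j,XMe_j)\in\begin{cases}\Gc,&s_j=1,\\ \Gc^\infty,&s_j=0,\end{cases}
\end{equation}
and it implies $X\Delta\subseteq\Pc$. As in~\cite{gutman,blanchini}, interpolating between the columns gives a controller.

\begin{proposition}[Controller from a lift]\label{prop:feedback}
Let $\gamma>0$, and suppose that the pair given by~\eqref{eq:graph} has a lift with $\mu(M)<-\gamma$. Then a continuous piecewise affine controller solves Problem~\ref{prob} with rate $\gamma$.
\end{proposition}
\begin{proof}
By~\eqref{eq:columns} and (F1), there is a matrix $U$ with $AX+BU=XM$ such that $(Xe_j,Ue_j)$ lies in $\Zc$ if $s_j=1$ and in $\Zc^\infty$ if $s_j=0$. As $0\in\Zc$, we have $(Xz,Uz)\in\Zc$ for all $z\in\Delta$. By (F3), choose $\omega>0$ with $\omega^\top M\le-\gamma\omega^\top$. For $x\in\Pc$, define
\begin{equation}\label{eq:controller}
V(x)=\min_{z\in\Delta,\ Xz=x}\omega^\top z,\qquad k(x)=Uz^\star(x),
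\end{equation}
where $z^\star(x)$ is the minimizer of least Euclidean norm.

The epigraph of $V$ is a polyhedron, so $V$ is continuous and piecewise affine, hence Lipschitz, on $\Pc$. Since $V(0)=0$ and $\omega>0$, $V$ is bounded above and below by positive multiples of $\norm x$. Next, consider the least-norm point of $\{z\in\Delta:Xz=x,\ \omega^\top z\le t\}$ as a function of $(x,t)$. By the Karush--Kuhn--Tucker conditions, its graph is a finite union of polyhedra. Being single-valued, it is continuous and piecewise affine. Setting $t=V(x)$ shows that $z^\star$ and $k$ are as well. Composing with the Euclidean projection onto $\Pc$ extends $k$ to a continuous piecewise affine, hence globally Lipschitz, map on $\R^n$.

Let $f(x)=Ax+Bk(x)$, and let $\tau>0$ satisfy $I+\tau M\ge0$. Then $I+\tau M$ maps $\Delta$ into itself. For $x\in\Pc$, we get
\begin{gather*}
x+\tau f(x)=X(I+\tau M)z^\star(x)\in\Pc,\\
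V(x+\tau f(x))\le(1-\gamma\tau)V(x).
\end{gather*}
The first relation says that the Lipschitz field $f$ is tangent to $\Pc$, so $\Pc$ is forward invariant by Nagumo's theorem~\cite{blanchini}. Since $V$ is Lipschitz, the second shows that the upper right Dini derivative of $V(x(t))$ is at most $-\gamma V(x(t))$. This gives~\eqref{eq:decay}.
\end{proof}

We construct lifts from Euler steps. A \emph{step} of size $\tau>0$ goes from $x$ to $x+\tau v$, where $(x,v)\in\Gc$ and $x+\tau v\in\Pc$. A \emph{chain} is a finite nonempty sequence of consecutive steps. Two observations will be used repeatedly. First, given a lift, $Xz\to X(I+\tau M)z$ is a step whenever $z\in\Delta$ and $I+\tau M\ge0$. If $M$ is Hurwitz, iterating this step leads arbitrarily close to $0$, by (F3). Second, for a conic pair, positive multiples of chains are chains, and so are sums of chains with the same step sizes.

\begin{lemma}\label{lem:access}
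Let $(\Pc,\Gc)$ be viable, $x\in\Pc$, and $\bar\tau>0$. There is a chain, with steps of size at most $\bar\tau$, from $x$ to the relative interior of a trapping face that contains $x$.
\end{lemma}
\begin{proof}
Let $\Fc$ be the face with $x\in\ri\Fc$. If $\Fc$ is trapping, viability gives a short step that stays in $\ri\Fc$. Otherwise, there is $(x',v')\in\Gc$ with $x'\in\Fc$ and $v'\in\Tc_\Pc(x')\setminus\dir\Fc$. Write $x=\theta x'+(1-\theta)x''$ with $x''\in\Fc$ and $\theta\in(0,1)$. Choose $(x'',v'')\in\Gc$ with $v''\in\Tc_\Pc(x'')$, and put $v=\theta v'+(1-\theta)v''$. Then $(x,v)\in\Gc$. For small $\tau$, the point $x+\tau v$ is a convex combination, with positive weights, of the points $x$, $x'+2\tau v'$, and $x''+2\tau v''$ of $\Pc$. The smallest face containing $x+\tau v$ thus contains $\Fc$ and also $x'+2\tau v'\notin\Fc$. Its dimension is larger than that of $\Fc$, so we reach a trapping face after at most $n$ such steps.
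\end{proof}

\begin{lemma}\label{lem:close}
Let $(\Pc,\Gc)$ be a pair and $a_1,\dots,a_L\in\Pc$. Let $X_0\in\R^{n\times N_0}$ and let $M_0\in\R^{N_0\times N_0}$ be Metzler, where $N_0=0$ is allowed. Suppose that for each $i\in[L]$ there is a chain from $a_i$ to a point
\[
\textstyle\sum_{l}\theta_{li}a_l+X_0z_i,
\]
where $z_i\ge0$, $\theta_{li}\ge0$, and $\theta_i:=\sum_l\theta_{li}<1$. Then there are matrices
\[
X=[X_0\ \ X_1],\qquad M=\begin{bmatrix}M_0&M_{01}\\0&M_1\end{bmatrix},
\]
with $M$ Metzler, such that:
\begin{enumerate}
\item[(i)] each $a_i$ is a column of $X_1$, and $(Xe_j,XMe_j)\in\Gc$ for all $j>N_0$;
\item[(ii)] $M_1$ is Hurwitz, and $\mu(M_1)=-1/\tau$ if all $\theta_i=0$ and all steps have size $\tau$;
\item[(iii)] $s_0^\top M_{01}+\one^\top M_1\le0$ for every $s_0$ with $s_0^\top z_i+\theta_i\le1$ for all $i$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let the $i$-th chain have points $a_i=x_{i,0},\dots,x_{i,n_i}$ and step sizes $\tau_{i,0},\dots,\tau_{i,n_i-1}$. The columns of $X_1$ are the points $x_{i,j}$ with $j<n_i$. Let $e_{i,j}$ be the unit vector that selects the column $x_{i,j}$ of $X$, and put $e_{i,n_i}:=\sum_l\theta_{li}e_{l,0}+(z_i,0)$. Then $Xe_{i,j}=x_{i,j}$ for all $j\le n_i$. Define
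\[
Me_{i,j}=(e_{i,j+1}-e_{i,j})/\tau_{i,j},\qquad j<n_i .
\]
The matrix $M$ is Metzler, and $XMe_{i,j}$ is the velocity of the corresponding step. Items (i) and (iii) follow. For (ii), the positive weights $\omega_{i,j}=1-(1-\theta_i)j/n_i$, $j<n_i$, satisfy $\omega^\top M_1<0$, so $M_1$ is Hurwitz by (F3). If all $\theta_i=0$, then $M_1$ is triangular with diagonal entries $-1/\tau_{i,j}$.
\end{proof}

\subsection{Stable lifts of conic pairs}

The next result is the core of the paper.

\begin{proposition}[Hautus test on a polyhedral cone]\label{prop:conic}
Let $(\Kc,\Hc)$ be a viable conic pair and $\sigma\in\R$. If no blocked mode has $\re\lambda\ge\sigma$, then there is a conic lift with $\mu(M)<\sigma$.
\end{proposition}
\begin{proof}
We use induction on $\dim\Kc$. If $\Kc=\{0\}$, take $N=1$, $X=0$, and $M=\sigma-1$.

Let $\dim\Kc\ge1$. Conic lifts exist. Indeed, let the columns $x_j$ of $X$ generate $\Kc$. By viability, there is a step of some size $\tau_j$ from $x_j$ to some $Xz_j$ with $z_j\ge0$, and we may set
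\begin{equation}\label{eq:basic}
Me_j=(z_j-e_j)/\tau_j .
\end{equation}
Let $\rho$ be the infimum of $\mu(M)$ over all conic lifts, and suppose for contradiction that $\rho\ge\sigma$. Replacing each $(x,v)\in\Hc$ by $(x,v-\rho x)$ preserves viability and trapping faces, because $\Tc_\Kc(x)=\Kc+\R x$. It subtracts $\rho$ from the blocked modes and $\rho I$ from the matrices $M$. We may therefore assume that $\rho=0$ and that no blocked mode has $\re\lambda\ge0$.

If $\Fc$ is a face and $x\in\Fc$, then $\Tc_\Fc(x)=\Tc_\Kc(x)\cap\spn\Fc$. Consequently, for a trapping face $\Fc$, the pair $(\Fc,\Hc_\Fc)$ is viable, and its trapping faces are the trapping faces of $(\Kc,\Hc)$ contained in $\Fc$. Its blocked modes are thus blocked modes of $(\Kc,\Hc)$. By induction, \emph{every proper trapping face has a conic lift with a Hurwitz matrix}. Passing to $\Hc_\Kc$, which does not change the lifts, we may also assume that $\Hc\subseteq\Ec\times\Ec$, where $\Ec=\spn\Kc$.

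Call $x\in\Kc$ \emph{reducible} if there are chains from $x$ that end arbitrarily close to $0$. We claim that every point of $\Kc$ is reducible. Given the claim, (F2) allows us to apply Lemma~\ref{lem:close} to a set of generators $a_i$ of $\Kc$, with $N_0=0$. This gives a conic lift with $\mu(M)<0$, contradicting $\rho=0$.

To prove the claim, consider the polyhedral cone $\Rc=\Rc_\Kc(0)=\{-v:(x,v)\in\Hc\}$. Since $0$ is not blocked, $\Kc\subseteq\Rc\subseteq\Ec$. We distinguish two cases.

\emph{Case 1: $\Rc=\Ec$.} We find an interior ray with a reducible neighborhood, along which the state can grow faster than at rate $\rho=0$. Let $\Lc=\spn\Hc$. By (F1), there is a point $(\bar x,0)\in\ri\Hc$. Choose a linear map $J:\Ec\to\Ec$ with $(Jv,v)\in\Lc$ for all $v\in\Ec$. For small $|\delta|$, put $x_\delta=(I-\delta J)^{-1}\bar x$. Then
\[
(x_\delta,\delta x_\delta)=(\bar x,0)+\delta(Jx_\delta,x_\delta)\in\Lc,
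\]
and this point tends to $(\bar x,0)$ as $\delta\to0$.

By viability, $\Lc$ also projects onto $\Ec$ in its first component. So $\Lc$ is the set of all $(x,A_0x+B_0u_0)$ for some unconstrained linear system $(A_0,B_0)$ on $\Ec$. For $\re\lambda\ge0$, the complex range of $[\lambda I-A_0,\ B_0]$ contains $\Rc_\Kc(\lambda)\supseteq\Kc$, and hence all of $\Ec$. By the classical Hautus test, $(A_0,B_0)$ is stabilizable. Thus there is a Hurwitz map $A_1:\Ec\to\Ec$ with $(\xi,A_1\xi)\in\Lc$ for all $\xi\in\Ec$. Fix $\tau>0$ and a norm $\norm\cdot_*$ on $\Ec$ with $\norm{I+\tau A_1}_*<1$. Since $(\bar x,0)\in\ri\Hc$, there is $\epsilon_0>0$ such that
\begin{equation}\label{eq:nbhd}
(x_\delta+\xi,\ \delta x_\delta+A_1\xi)\in\Hc\quad\text{if } |\delta|,\norm\xi_*\le\epsilon_0 .
\end{equation}
Fix $\delta\in(0,\epsilon_0]$ so small that $\norm{I+\tau A_1}_*<1-\tau\delta$ and $\norm{x_\delta-x_{-\delta}}_*<\epsilon_0$. For $\norm\xi_*\le\epsilon_0$, the points
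\[
(1-\tau\delta)^jx_{-\delta}+(I+\tau A_1)^j\xi,\qquad j\ge0,
\]
tend to $0$. Dividing by $(1-\tau\delta)^j$ and using~\eqref{eq:nbhd} with $-\delta$ shows that consecutive ones are joined by steps. Hence all points of $\Ec$ near $x_\delta$ are reducible, as are their positive multiples.

Because $\rho=0$, there is a conic lift $(X,M)$ with $\mu(M)<\delta$. Fix $\tau'>0$ with $I+\tau'M\ge0$. Any $x\in\ri\Kc$ can be written as $\epsilon x_\delta+Xz$ with $\epsilon>0$ and $z\ge0$. The points
\[
\epsilon(1+\tau'\delta)^jx_\delta+X(I+\tau'M)^jz,\qquad j\ge0,
\]
are joined by steps. After division by $\epsilon(1+\tau'\delta)^j$ they tend to $x_\delta$, by (F3). So $x$ is reducible. By Lemma~\ref{lem:access}, any other point of $\Kc$ has a chain to $\ri\Kc$ or to a proper trapping face. Points of such a face are reducible by its Hurwitz lift. This proves the claim in Case~1.

\emph{Case 2: $\Rc\ne\Ec$.} We move close to an equilibrium and then use the test at $\lambda=0$ to remove it. Choose a nonzero $w\in\Ec$ such that $w^\top$ is nonnegative on $\Rc$. Then $w^\top x\ge0$ on $\Kc$, and $w^\top v\le0$ for $(x,v)\in\Hc$. No step can leave the proper face $\Fc'=\{x\in\Kc:w^\top x=0\}$, so $\Fc'$ is trapping. Let $(X',M')$ be a conic lift of $\Fc'$ with $M'$ Hurwitz. Append columns $x_j$ with $w^\top x_j=1$ to obtain a matrix $X$ that generates $\Kc$, and define the new columns of $M$ by~\eqref{eq:basic}. This gives a conic lift of $(\Kc,\Hc)$ with
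\[
M=\begin{bmatrix}M'&*\\0&M''\end{bmatrix},\qquad\one^\top M''\le0,
\]
where the inequality holds because $w^\top X=[0\ \ \one^\top]$ and $w^\top XM\le0$.

Fix $\tau>0$ such that $Q=I+\tau M$ is nonnegative with positive diagonal. The first diagonal block of $Q$ has spectral radius less than one, and the second has column sums at most one. So the powers of $Q$ are bounded. By Gershgorin's theorem applied to the second block, the only possible eigenvalue of $Q$ on the unit circle is $1$. Therefore $Q^j$ converges.

Let $x=Xz$ with $z\ge0$. Put $z_\infty=\lim_jQ^jz$ and $b=Xz_\infty$. Since $Mz_\infty=0$, we have $(b,0)\in\Hc$. By Lemma~\ref{lem:access}, fix a chain with steps of size at most $\tau$ from $b$ to a point $a\in\ri\Fc$, where $\Fc$ is a trapping face containing $b$. Since $b\in\Rc_\Fc(0)$, there is $y\in\Fc$ with $(y,-b)\in\Hc$. Fix $\epsilon>0$ with $a-\epsilon y\in\Fc$.

Now let $\eta\in(0,1/2)$. The constants in $O(\eta)$ below depend only on the objects already fixed. For large $j$, we have $Q^jz=(1-\eta)z_\infty+z'$ with $z'\ge0$ and $z'=O(\eta)$. So there is a chain from $x$ to
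\[
(1-2\eta)b+\eta b+Xz' .
\]
Next, move the second term along $\eta$ times the fixed chain. Using the same step sizes, keep the first term constant and move the third by the lift. Since $\eta a=\eta\epsilon y+\eta(a-\epsilon y)$, we arrive at
\[
(1-2\eta)b+\eta\epsilon y+Xz'',\qquad z''\ge0,\quad z''=O(\eta).
\]
Finally, $(tb+\eta\epsilon y,-\eta\epsilon b)\in\Hc$ for every $t\ge0$. Hence the points
\[
(1-2\eta-j\tau\eta\epsilon)\,b+\eta\epsilon y+XQ^jz'',\qquad j=0,1,\dots,
\]
continue the chain for as long as the coefficient of $b$ is nonnegative. At the last such $j$, this coefficient is less than $\tau\eta\epsilon$. As the powers of $Q$ are bounded, the endpoint is $O(\eta)$. Since $\eta$ is arbitrary, $x$ is reducible.
\end{proof}

\subsection{Stabilizability with polyhedral constraints}

We can now solve Problem~\ref{prob}.

\begin{theorem}[Conditions for safe exponential stabilizability]\label{thm:main}
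Consider~\eqref{eq:sys} with polyhedra $\Pc\subseteq\R^n$ and $\Zc\subseteq\Pc\times\R^m$ such that $(0,0)\in\Zc$, and let $\Gc$ be given by~\eqref{eq:graph}. The following are equivalent:
\begin{enumerate}
\item[(a)] Problem~\ref{prob} has a continuous piecewise affine solution.
\item[(b)] Problem~\ref{prob} has a solution.
\item[(c)] There are $\kappa,\gamma>0$ such that, for each $x(0)\in\Pc$, some locally integrable input achieves~\eqref{eq:decay} with $(x(t),u(t))\in\Zc$ almost everywhere.
\item[(d)] The following three conditions hold:
\begin{enumerate}
\item[1)] $(\Pc,\Gc)$ is viable;
\item[2)] every trapping face of $\Pc$ contains the origin;
\item[3)] $\re\lambda<0$ for every $\lambda\in\Lambda^\infty$.
\end{enumerate}
\end{enumerate}
In that case,
\[
\gamma^\star:=-\sup\{\re\lambda:\lambda\in\Lambda^0\cup\Lambda^\infty\}\in(0,\infty].
\]
Every rate $\gamma\in(0,\gamma^\star)$ is achieved by a controller of the form~\eqref{eq:controller}, and no rate $\gamma>\gamma^\star$ is achieved, even in the sense of (c).
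\end{theorem}
\begin{proof}
Clearly (a) implies (b), and (b) implies (c). By Proposition~\ref{prop:nec}, (c) implies (d) and $\gamma\le\gamma^\star$.

Assume (d). By Lemma~\ref{lem:viable} and Proposition~\ref{prop:conic}, the recession pair has a conic lift $(X^\infty,M^\infty)$ with $M^\infty$ Hurwitz. Write $\Pc=\operatorname{conv}\{a_1,\dots,a_L\}+\Pc^\infty$. Lemma~\ref{lem:access} gives a chain from $a_i$ to a point $b_i$ in the relative interior of a trapping face. This face contains $0$, so it contains $b_i/\theta_i$ for some $\theta_i\in(0,1)$. Therefore
\[
b_i=\textstyle\sum_l\theta_{li}a_l+X^\infty z_i
\]
with $\theta_{li}\ge0$, $\sum_l\theta_{li}=\theta_i$, and $z_i\ge0$. Apply Lemma~\ref{lem:close} with $(X_0,M_0)=(X^\infty,M^\infty)$ and $s_0=0$, and put $s=(s_0,\one)$. Item (i) gives~\eqref{eq:columns} and $X\Delta=\Pc$, item (iii) gives $s^\top M\le0$, and item (ii) shows that $M$ is Hurwitz. Proposition~\ref{prop:feedback} now yields (a). Hence (c) holds too, and $\gamma^\star>0$.

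It remains to achieve a given $\gamma\in(0,\gamma^\star)$. By Lemma~\ref{lem:viable} and Proposition~\ref{prop:conic}, the recession and tangent pairs have conic lifts $(X^\infty,M^\infty)$ and $(X^0,M^0)$ with $\mu(M^\infty),\mu(M^0)<-\gamma$. Choose $\omega>0$ with $\omega^\top M^0\le0$, put $W=\operatorname{diag}(\omega)$, and replace $(X^0,M^0)$ by $(\epsilon X^0W^{-1},WM^0W^{-1})$. For small $\epsilon>0$, we then have $\one^\top M^0\le0$ and $(X^0e_j,X^0M^0e_j)\in\Gc$ for all $j$.

The Hurwitz lift of $(\Pc,\Gc)$ constructed above gives chains, with a common step size $\tau<1/\gamma$, from each $a_i$ to points of $\Pc$ arbitrarily close to $0$. By (F2), they can be ended at points $X^0z_i$ with $z_i\ge0$ and $\one^\top z_i\le1$. Apply Lemma~\ref{lem:close} again, now with all $\theta_i=0$ and
\[
X_0=[X^\infty\ \ X^0],\quad M_0=\begin{bmatrix}M^\infty&0\\0&M^0\end{bmatrix},\quad s_0=(0,\one).
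\]
With $s=(s_0,\one)$, we obtain as before a lift of $(\Pc,\Gc)$, and
\[
\mu(M)=\max\{\mu(M^\infty),\mu(M^0),-1/\tau\}<-\gamma .
\]
Proposition~\ref{prop:feedback} completes the proof.
\end{proof}

Theorem~\ref{thm:main} applies to (G), (S), and (I), for any number of constraints and any relative degrees. Condition 2) excludes obstructions at finite distance, and condition 3) excludes those at infinity. If $\Pc$ is bounded, then $\Lambda^\infty$ is empty and only 1) and 2) remain. The tangent pair can limit the rate, but it need not be tested to decide existence.

\begin{remark}[Checking the conditions]
The conditions form a finite test. By convexity and Lemma~\ref{lem:viable}, 1) holds if and only if tangent velocities exist at the points $a_i$ and, for the recession pair, at the generators of $\Pc^\infty$. Given 1), a proper face is trapping if and only if the set $\mathcal Y$ in the proof of Lemma~\ref{lem:trap} contains no nonzero nonnegative vector, which is decided by a linear program. For nonreal $\lambda$, the inclusion $\Fc\subseteq\Rc_\Fc(\lambda)$ is a rank condition on a matrix pencil. For real $\lambda$, it is a finite family of linear feasibility problems with data affine in $\lambda$. By Carath\'eodory's theorem and Cramer's rule, their outcome depends only on the signs of finitely many polynomials in $\lambda$, so finitely many values of $\lambda$ suffice. The number of faces can be exponential, and we give no bound on the size $N$ of the lift.\demo
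\end{remark}

\section{Global HOCBF Constraints}

We now return to instance (G) in order to compare Theorems~\ref{thm:linear} and~\ref{thm:main}. Let $\Nc=\{y\ge0:D^\top y=0\}$, and let $\mathcal I\subseteq[p]$ be the union of the supports of the elements of $\Nc$. Consider the equation
\begin{equation}\label{eq:dual}
q^\top[A-\lambda I,\ B]=y^\top[C,\ D],\qquad q\ne0 .
\end{equation}

\begin{corollary}[Conditions for arbitrary controllers]\label{cor:global}
A locally Lipschitz controller that satisfies~\eqref{eq:hocbf} on $\R^n$ and makes the origin GES exists if and only if:
\begin{enumerate}
\item[(i)] $d_i\ge0$ for all $i\in[p]$;
\item[(ii)] $C^\top y=0$ for all $y\in\Nc$;
\item[(iii)] \eqref{eq:dual} has no real solution with $\lambda\ge0$ and $y\ge0$;
\item[(iv)] \eqref{eq:dual} has no complex solution with $\lambda\notin\R$, $\re\lambda\ge0$, and $y$ supported on $\mathcal I$.
\end{enumerate}
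The controller can then be taken continuous and piecewise affine. If moreover $\mathcal I=[p]$, it can be taken linear.
\end{corollary}
\begin{proof}
We saw that (i) is necessary, so assume it. By Farkas' lemma, \eqref{eq:hocbf} is feasible at $x$ if and only if $y^\top(Cx+\bar d)\ge0$ for all $y\in\Nc$. Hence viability is equivalent to (ii). The only face of $\R^n$ is $\R^n$, so condition 2) of Theorem~\ref{thm:main} holds. Here $\Zc^\infty=\{(x,u):Cx+Du\ge0\}$. A real $\lambda$ is blocked if and only if $q^\top(Ax+Bu-\lambda x)\ge0$ on $\Zc^\infty$ for some $q\ne0$. By Farkas' lemma, this is~\eqref{eq:dual} with $y\ge0$. The span of $\Zc^\infty$ is the common kernel of the rows of $[C,\ D]$ that vanish on $\Zc^\infty$. These rows are the ones in the support of some $y\ge0$ with $y^\top[C,\ D]=0$. Under (ii), they are the rows indexed by $\mathcal I$. So a nonreal $\lambda$ is blocked if and only if~\eqref{eq:dual} has a solution with $y$ supported on $\mathcal I$. Theorem~\ref{thm:main} gives all claims but the last.

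For the last claim, we rewrite Theorem~\ref{thm:linear}. The equation $DK_0=C$ is solvable if and only if $C^\top y=0$ for \emph{all} $y\in\ker D^\top$. In that case, \eqref{eq:dual} holds for some $y$ if and only if $q\neq0$, $q^\top BL_\perp=0$, and $q^\top(A-BK_0)=\lambda q^\top$. So $(A-BK_0,BL_\perp)$ is stabilizable if and only if~\eqref{eq:dual} has no solution with $\re\lambda\ge0$ and \emph{arbitrary} $y$.

If $\mathcal I=[p]$, then $\Nc$ contains some $\bar y>0$, so $\Nc$ spans $\ker D^\top$ and (ii) gives $K_0$. For real $\lambda$, a solution of~\eqref{eq:dual} can be taken real, and adding a multiple of $\bar y$ makes $y$ nonnegative. Thus (iii) and (iv) exclude all solutions with $\re\lambda\ge0$, and Theorem~\ref{thm:linear} applies.
\end{proof}

The proof shows that Theorem~\ref{thm:linear} consists of the same four conditions with the sign and support restrictions on $y$ removed. For box constraints, the rows of $D$ come in opposite pairs and $\mathcal I=[p]$, so the conditions of~\cite{source} are necessary even for nonlinear controllers. If the rows of $D$ are linearly independent, then $\mathcal I$ is empty, and (iv) excludes only uncontrollable modes of $(A,B)$. When $\bar d=0$, Corollary~\ref{cor:global} is essentially the polyhedral case of Smirnov's result~\cite{smirnov}.

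The next result shows that, without input bounds, (S) can be easier than (G) only because the constraints conflict outside the safe set.

\begin{corollary}[Safe set versus whole space]\label{cor:SG}
Suppose that all $d_i\ge0$, that $\Uc=\R^m$, and that~\eqref{eq:hocbf} is feasible at every $x\in\R^n$. Then Problem~\ref{prob} is solvable in instance (S) if and only if it is solvable in instance (G).
\end{corollary}
\begin{proof}
A solution for (G) makes $\Cb$ invariant, so it solves (S). Suppose that (S) is solvable but (G) is not. Then some $(\lambda,q,y)$ violates (iii) or (iv). On $\{Cx+Du\ge0\}$, the quantity $q^\top(Ax+Bu-\lambda x)$ is nonnegative in the first case and zero in the second. Let $\Kc=\Cb^\infty$, the cone on which all $\psi_{i,j}(x)=c_i^\top\Phi_{i,j}x$, $0\le j<r_i$, are nonnegative. Theorem~\ref{thm:main} for (S) gives $\Kc\subseteq\Rc_\Kc(\lambda)$. Hence $q^\top x\le0$ on $\Kc$ in the first case, and $q^\top x=0$ on $\Kc$ in the second.

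The recession pair of (G) is viable, so it has a conic lift by~\eqref{eq:basic}, and thus a trajectory $x(t)=Xe^{Mt}z$ from every point. Along it, $\dot\psi_{i,r_i-1}\ge-\alpha_{i,r_i}\psi_{i,r_i-1}$, and $\dot\psi_{i,j-1}=\psi_{i,j}-\alpha_{i,j}\psi_{i,j-1}$ for $1\le j<r_i$. Downward induction on $j$ gives $\liminf_{t\to\infty}\psi_{i,j}(x(t))\ge0$. By Farkas' lemma, it follows that $\limsup_{t\to\infty}q^\top x(t)\le0$ in the first case. In the second, the same argument for $\pm\re q$ and $\pm\operatorname{Im}q$ gives $q^\top x(t)\to0$. However, $q^\top x(t)\ge e^{\lambda t}q^\top x(0)$ in the first case, and $q^\top x(t)=e^{\lambda t}q^\top x(0)$ in the second. Choosing $q^\top x(0)$ positive, respectively nonzero, gives a contradiction.
\end{proof}

\section{Examples}

Our first example has constraints that conflict outside the safe set. For a parameter $b\in\R$, consider
\begin{gather*}
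\dot x_1=-x_1+u_1,\qquad\dot x_2=-u_1,\qquad\dot x_3=-x_3+u_2,\\
\dot x_4=x_5,\qquad\dot x_5=-x_4+x_5+u_1+bu_2,
\end{gather*}
with $h_i(x)=x_i+1$ for $i\in[3]$, unit slopes, and $\Uc=\R^2$. The HOCBF constraints are $-1\le u_1\le x_2+1$ and $u_2\ge-1$. They are infeasible for $x_2<-2$, so (G) has no solution. Moreover, no linear controller solves (S) or even (I). Indeed, a linear flow that preserves $\Cb$ preserves its lineality space $\{x_1=x_2=x_3=0\}$. This forces $u=0$ there, and leaves the unstable modes $\lambda_\pm=(1\pm\mathrm i\sqrt3)/2$.

We apply Theorem~\ref{thm:main} to (S). The input $(-1/2,0)$ satisfies all constraints strictly on $\Cb$. So the pair is viable and no proper face of $\Cb$ is trapping. The recession pair has $\Kc=\R^3_{\ge0}\times\R^2$ and the constraints $0\le u_1\le x_2$, $u_2\ge0$. Its trapping faces are
\[
\Kc,\qquad\Kc\cap\{x_2=0\},\qquad\Kc\cap\{x_1=x_2=0\}.
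\]
With $u=(x_2,0)$, the first three rows of $\lambda x-Ax-Bu=\xi$ give
\[
x_2=\frac{\xi_2}{\lambda+1},\qquad x_1=\frac{\xi_1+x_2}{\lambda+1},\qquad x_3=\frac{\xi_3}{\lambda+1},
\]
and the last two rows are solvable if $\lambda\ne\lambda_\pm$. So all three faces pass the test for $\re\lambda>-1$, except possibly at $\lambda_\pm$. At $\lambda_\pm$, a face passes if and only if some input that enters $\dot x_5$ is not forced to vanish on it. The input $u_2$ is available on all three faces, whereas $u_1$ is available only on $\Kc$. Hence (S) is solvable if and only if $b\ne0$.

For $b=0$, the whole cone $\Kc$ passes the test on the closed right half-plane, so the proper faces in Definition~\ref{def:blocked} cannot be omitted. For $b\ne0$, the mode $-1$ is blocked, since the third entry of $-x-Ax-Bu$ is $-u_2\le0$. The tangent pair is unconstrained, and the modes $0$ and $\lambda_\pm$ of $(A,B)$ are controllable. Therefore $\gamma^\star=1$: piecewise affine controllers achieve every rate below one, although no linear controller is safe and stabilizing.

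Our second example shows that condition 2) does not follow from the others. Take $\dot x_1=x_2$, $\dot x_2=u$, with the four constraints $1\pm x_1\pm x_2\ge0$ and a common slope $\alpha\ge1$. Then~\eqref{eq:hocbf} is equivalent to
\[
|x_2+\alpha x_1|+|u+\alpha x_2|\le\alpha,
\]
which is feasible on the bounded set $\Cb=\{|x_1|+|x_2|\le1\}$. So 1) and 3) hold for (S) with $\Uc=\R$. At the vertex $(1,0)$, the only admissible input is $u=0$ and the velocity is zero. This vertex is a trapping face, so (S) has no solution for any $\alpha\ge1$, even though the plant is controllable.

\section{Conclusions}

For linear systems with polyhedral constraints that hold at the origin, we have characterized exponential stabilizability from the entire operating region by viability, a condition on trapping faces, and a Hautus test on the trapping faces of the recession cone. Continuous piecewise affine controllers achieve every rate below the threshold set by the blocked modes, and no control achieves a rate above it. For HOCBF constraints, this removes from~\cite[Thm.~5]{source} both the linearity of the controller and the requirement that the constraints hold outside the safe set. We have not addressed stabilization that is asymptotic but not exponential, or the number of affine pieces that the controller needs.

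\end{document}
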